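# On the Complexity of Strong Approximate Stationary Points of the Mathematical Program with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of computing approximate M-stationary points of the mathematical program with complementarity constraints (MPCC). Dussault, Haddou, Kadrani and Migot introduced strong epsilon-stationary points for this purpose and asked for an algorithm that computes them. We give one that starts from a feasible point and uses one projection and one linear system per iteration. Let $\epsilon$ be the stationarity tolerance, $\delta$ a componentwise feasibility tolerance, and $\Delta$ a bound on the decrease of the objective over $\delta$-feasible points. For affine constraints and an objective with $L$-Lipschitz gradient, the algorithm needs $O(1+\Delta/(\epsilon\delta)+L\Delta/\epsilon^2)$ iterations, with no constraint qualification and no dependence on the dimension or the constraint matrix. For nonlinear constraints with Lipschitz Jacobian and $\delta=\epsilon$, it needs $O(\epsilon^{-3})$ iterations, and $O(\epsilon^{-2})$ under MPCC-MFCQ and a bounded level set. For a convex objective and affine constraints, $O(1+\Delta/(\epsilon\delta))$ convex programs suffice. We prove that this last bound is optimal among dimension-free bounds for randomized algorithms with an exact convex minimization oracle, even if only approximate C-stationarity is required.

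**Keywords** MPCC · regularization methods · M-stationarity · worst-case complexity · oracle lower bound

**Mathematics Subject Classification** 90C30 · 90C33 · 90C60 · 65K05

## 1 Introduction

The Mathematical Program with Complementarity Constraints (MPCC) models bilevel problems, equilibria and contact phenomena [2]. Its constraints violate the usual constraint qualifications, and a hierarchy of optimality conditions has been developed for it, among them weak (W-), Clarke (C-) and Mordukhovich (M-) stationarity [3]. The last one holds at local minimizers under mild assumptions and is a standard target for algorithms.

The regularization of Kadrani, Dussault and Benchakroun (KDB) [4] and that of Kanzow and Schwartz [5] reach this target if their subproblems are solved exactly. With approximate solutions, the limit may be only W-stationary [6]. Dussault, Haddou, Kadrani and Migot [1] restored the guarantee with *strong epsilon-stationary points*, which satisfy the conditions on the regularized complementarity constraint exactly and the others approximately. They proved that such points exist once slack variables are introduced, and named their computation as the main remaining question. Our aim is to compute them and to determine what this exactness costs.

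Several methods are known to have M-stationary limits. They include a penalization and active-set scheme [7], augmented Lagrangian methods that keep the complementarity set explicit [8,9], and a disjunctive regularization [10]. Other methods aim at the stronger B-stationarity through combinatorial subproblems or random branches [11,12]. The closest complexity results that we know are [13,14], which analyze smoothed quadratic penalties. The guarantee in [13] is approximate C-stationarity, and M-stationarity under an additional condition on the constraints. We know of no matching lower bound.

The quadratic penalty also gives a natural benchmark. Reaching feasibility $\delta$ with an objective gap $\Delta$ calls for a weight of order $\Delta/\delta^2$. The usual descent estimate then gives $(\Delta/(\epsilon\delta))^2$ iterations for affine constraints. For $\delta=\epsilon$ this is $O(\epsilon^{-4})$, and it becomes $O(\epsilon^{-3})$ when the multipliers are bounded.

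We show that the right order is $\Delta/(\epsilon\delta)$. All upper bounds below assume a feasible starting point.

- For affine constraints and an objective with $L$-Lipschitz gradient, $O(1+\Delta/(\epsilon\delta)+L\Delta/\epsilon^2)$ linear systems give an approximate M-stationary point without any constraint qualification (Theorem 4.1). For a convex objective, $O(1+\Delta/(\epsilon\delta))$ convex programs suffice. Both bounds extend to products of unions of polyhedra (Theorem 4.2).
- For nonlinear data with Lipschitz derivatives, MPCC-MFCQ and a bounded level set, a strong $\epsilon$-stationary point costs $O(\epsilon^{-2})$ linear systems (Corollary 4.1). This is the optimal order of gradient evaluations for unconstrained minimization [15].
- An algorithm that accesses the objective by solving arbitrary convex programs exactly needs $\Omega(\Delta/(\epsilon\delta))$ of them (Theorem 5.1). This holds for C-stationarity, a well-conditioned strongly convex objective and $O(\Delta/(\epsilon\delta))$ pairs. In this model, M-stationarity therefore costs the same as C-stationarity.
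- For a strongly convex objective, affine constraints and fixed regularization parameters, an ordinary $\epsilon$-stationary point costs one convex program, while a strong one costs $\Theta(1/\epsilon)$ in the worst case (Corollary 5.1).

These bounds count linear systems or convex programs, and feasibility is measured componentwise, as in [1].

The algorithm uses the tolerance that [1] grants to the slack equations as the interior of a barrier. Alternating between the variables and the slacks is the idea of penalty decomposition [16]. The damped step and its dual estimate come from interior-point theory [17]; see [18] for nonconvex constraints. The new point is that this dual estimate nearly preserves the sign of each multiplier, and signs are all that M-stationarity requires. The lower bound builds on the hidden chains of [19,15] and on the study of proximal oracles in [20].

Section 2 fixes the stationarity concepts, and Section 3 relates them to the KDB regularization. Section 4 presents the algorithm and its complexity. Section 5 proves the lower bound, and Section 6 concludes.

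## 2 Preliminaries

Norms and distances are Euclidean unless they carry an index.

### 2.1 The Mathematical Program with Complementarity Constraints

We consider

$$\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ g(x)\le 0,\ h(x)=0,\ 0\le G(x)\perp H(x)\ge 0, \tag{1}$$

with continuously differentiable data, $m$ inequalities, $p$ equalities and $q$ pairs. Let $C:=\{(a,b):0\le a\perp b\ge0\}\subset\mathbb R^2$ and $F:=(g,h,G,H):\mathbb R^n\to\mathbb R^r$, with Jacobian $F'$. After pairing $G_i$ with $H_i$, problem (1) reads

$$\min f(x)\ \text{ s.t. }\ F(x)\in D, \tag{2}$$

with $D=D_0:=\mathbb R^m_-\times\{0\}^p\times C^q$.

The set $D_0$ is a finite union of *boxes*, that is, of products of closed intervals. For such a set, the regular normal cone $\hat N_D(s)$ is the intersection of the normal cones at $s$ of the boxes containing $s$. It is thus a product of sets among $\{0\},\mathbb R_+,\mathbb R_-,\mathbb R$, and

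$$\xi\in\hat N_D(s),\ \ \theta_1,\dots,\theta_r>0\ \Longrightarrow\ (\theta_j\xi_j)_j\in\hat N_D(s). \tag{3}$$

In particular, $\hat N_C$ equals $\{0\}\times\mathbb R$ at $(a,0)$ with $a>0$, $\mathbb R\times\{0\}$ at $(0,b)$ with $b>0$, and $\mathbb R^2_-$ at the origin. The limiting cone $N_D(s)$ consists of the limits of regular normals at points tending to $s$.

A feasible $x$ is *M-stationary* if $\nabla f(x)+F'(x)^T\lambda=0$ for some $\lambda\in N_D(F(x))$. The usual multipliers of $G_i$ and $H_i$ are the opposites of the corresponding entries of $\lambda$. When $G_i(x)=H_i(x)=0$, M-stationarity asks that they be both positive or have product zero. C-stationarity asks only for a non-negative product.

We use MPCC-MFCQ [1, Definition 2.3] only through one consequence: if $\lambda\in N_D(F(x))$ and $F'(x)^T\lambda=0$, then $\lambda=0$.

### 2.2 Approximate M-Stationary Points

**Definition 2.1** A point $x$ is *$(\epsilon,\delta)$-M-stationary* for (2) if there are $s\in D$ and $\lambda\in\mathbb R^r$ with

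$$\|F(x)-s\|_\infty\le\delta,\qquad \|\nabla f(x)+F'(x)^T\lambda\|\le\epsilon,\qquad \operatorname{dist}(\lambda,\hat N_D(s))\le\epsilon .$$

This is a finite form of asymptotic M-stationarity [21]. The next fact is standard.

**Lemma 2.1** *Let $x^k\to x^*$, where $x^k$ is $(\epsilon_k,\delta_k)$-M-stationary for* (1) *and $\epsilon_k,\delta_k\to0$. Then $x^*$ is feasible. It is M-stationary if $F$ is affine or MPCC-MFCQ holds at $x^*$.*

*Proof* We have $s^k\to F(x^*)$, so $x^*$ is feasible. Along a subsequence, $\hat N_D(s^k)$ is a fixed polyhedral cone $K_0\subset N_D(F(x^*))$. The projection $\xi^k$ of $\lambda^k$ on $K_0$ satisfies $\nabla f(x^k)+F'(x^k)^T\xi^k\to0$. If $F$ is affine, we conclude because $F'^TK_0$ is closed. Under MPCC-MFCQ, $\{\xi^k\}$ is bounded, since otherwise a cluster point of $\xi^k/\|\xi^k\|$ would violate that condition. We then pass to the limit. □

## 3 The KDB Regularization with Slack Variables

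Let $0<t\le\bar t$ and $\Phi_i(s):=(s_{G,i}-t)(s_{H,i}-t)$. With $s=(s_g,0,s_G,s_H)$, the regularized problem is

$$\min_{x,s} f(x)\ \text{ s.t. }\ F(x)=s,\ \ s_g\le0,\ \ s_G,s_H\ge-\bar t,\ \ \Phi(s)\le0. \tag{4}$$

This is problem (10) of [1], except that $g$ also receives slack variables; see Remark 4.1. Its Lagrangian is

$$\mathcal L:=f(x)+\lambda^T(F(x)-s)+s_g^T\nu^g-(s_G+\bar t\mathbb 1)^T\nu^G-(s_H+\bar t\mathbb 1)^T\nu^H+\Phi(s)^T\nu^\Phi .$$

**Definition 3.1 ([1])** A pair $(x,s)$ is a *strong $\epsilon$-stationary point* of (4) if there are $\lambda$ and $\nu\ge0$ such that:

1. $\|\nabla_{x,s}\mathcal L\|_\infty\le\epsilon$;
2. $\|F(x)-s\|_\infty\le\bar t+3\epsilon$;
3. each bound on $s$ is violated by at most $\epsilon$, and its residual times its multiplier is at most $\epsilon$ in absolute value;
4. $\Phi_i(s)\le0$ and $\nu_i^\Phi\Phi_i(s)=0$ for all $i$.

For an *ordinary* $\epsilon$-stationary point, the tolerance in item 2 is $\epsilon$, and item 4 becomes $\Phi_i(s)\le\epsilon$ and $|\nu^\Phi_i\Phi_i(s)|\le\epsilon$.

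The constraints of (4) on $s$ describe the union of boxes $D_t:=\mathbb R_-^m\times\{0\}^p\times K_t^q$, where

$$K_t:=\big([t,\infty[\,\times[-\bar t,t]\big)\cup\big([-\bar t,t]\times[t,\infty[\,\big).$$

**Proposition 3.1** *Let $x$ be $(\epsilon,\bar t+3\epsilon)$-M-stationary for $D=D_t$, or $(\epsilon,\epsilon)$-M-stationary for $D=D_0$. Then an explicit choice of $s$ makes $(x,s)$ a strong $\epsilon$-stationary point of* (4).

*Proof* Let $\xi$ be the projection of $\lambda$ on $\hat N_D(s)$.

Consider first $D_t$. At $(t,t)$, the cone $\hat N_{K_t}$ is $\{0\}$. At any other point of $K_t$, the gradients of the active constraints are linearly independent. Hence, for each pair,

$$(\xi^G_i,\xi^H_i)=-(\nu_i^G,\nu_i^H)+\nu_i^\Phi\,(s_{H,i}-t,\ s_{G,i}-t)$$

for some $\nu\ge0$ that is exactly complementary to the constraints. Take $\nu^g=\xi^g$. The entries of $\nabla_s\mathcal L$ are then entries of $\xi-\lambda$, and Definition 3.1 holds.

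For $D_0$, we move each pair of slacks into $K_t$ while keeping $\xi$ normal. We replace $(0,0)$ by $(-\bar t,t)$, where the normal cone is $\mathbb R^2_-$. We replace $(a,0)$ with $a>0$ by $(\max\{a,t+\epsilon\},b)$, where $b=t$ if $\xi_i^H\ge0$ and $b=-\bar t$ otherwise. The case $(0,b)$ is symmetric. No entry moves by more than $\bar t+\epsilon$, so the first case applies. □

Ordinary points, in contrast, can be cheap to find. This is a form of the observation made in [6].

**Proposition 3.2** *Let $f$ be strongly convex, $F$ affine and $F(x^0)\in D_t$. For every $\epsilon>0$, one convex program yields an ordinary $\epsilon$-stationary point of* (4).

*Proof* For each pair, choose a box of $K_t$ containing $(G_i(x^0),H_i(x^0))$, and minimize $f$ over the resulting polyhedron. We obtain $x$, $s=F(x)$ and a multiplier $\lambda$ that is normal to the chosen product of boxes. The two boxes of $K_t$ meet only at $(t,t)$, so pairs away from this point have exact multipliers $\nu$, as above.

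Suppose a pair is at $(t,t)$, say in the first box. Its multiplier is $(-\alpha,\beta)$ with $\alpha,\beta\ge0$. Move its slacks to $(t+\theta\beta,\,t-\theta\alpha)$ and set $\nu^\Phi_i=1/\theta$ and $\nu_i^G=\nu_i^H=0$. Then $\nu_i^\Phi\nabla\Phi_i=(-\alpha,\beta)$, $\Phi_i\le0$ and $|\nu_i^\Phi\Phi_i|=\theta\alpha\beta$. It remains to take $\theta>0$ small. □

## 4 Computation of Strong Epsilon-Stationary Points

We consider (2) with $D$ closed, fix $\epsilon,\delta>0$, and make three assumptions.

- **(A1)** A point $x^0$ with $F(x^0)\in D$ is given.
- **(A2)** For some $\Delta>0$, we have $f(x)\ge f(x^0)-\Delta$ whenever $\operatorname{dist}_\infty(F(x),D)\le\delta$.
- **(A3)** $f=f_0+f_1$, where $f_0$ is convex and continuously differentiable and $\nabla f_1$ is $L_f$-Lipschitz. The Jacobian $F'$ is $L_F$-Lipschitz in the spectral norm.

Some assumption like (A1) is needed. Complementarity constraints encode binary variables, so approximate feasibility is already NP-hard.

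### 4.1 A Penalty for the Slack Equations

Given a parameter $M>0$, set

$$\tau:=\frac\delta3,\qquad \mu:=\min\Big\{\Delta,\ \epsilon\tau,\ \frac{\epsilon^2}{L_f+L_FM}\Big\},\qquad \kappa:=\frac{\mu}{2\Delta}, \tag{5}$$

where a fraction with zero denominator is $+\infty$. For $\zeta\in\mathbb R$, let $y(\zeta)$ be the unique solution of

$$\frac{y}{1+|y|}+\kappa y=\zeta,$$

which is obtained from a quadratic equation. Let $b(\zeta):=\int_0^\zeta y$. The function $b$ is even, convex and coercive. For small $\kappa$, it behaves like a logarithmic barrier on $]-1,1[$ and grows quadratically outside. Our merit function is

$$P(x,s):=f(x)+\mu\sum_{j=1}^r b\Big(\frac{F_j(x)-s_j}{\tau}\Big),\qquad s\in D .$$

At a zero residual, the penalty has curvature at most $3\epsilon/\delta$, compared with $\Delta/\delta^2$ for the quadratic penalty. It becomes stiff only in the components that carry a large multiplier.

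**Lemma 4.1** *Let $y=y(\zeta)$ and $w=1+|y|$. Then $b(\zeta)\ge\kappa y^2/2$ and $|\zeta|\le1+\kappa|y|$. If $w|e|\le1/2$, then*

$$b(\zeta+e)\le b(\zeta)+ye+w^2e^2 .$$

*Proof* We have $d\zeta/dy=(1+|y|)^{-2}+\kappa$. Integrating $y\,d\zeta$ gives the first claim, and the second is immediate. Moreover $b''=y'\le(1+|y|)^2$, so the function $1/(1+|y(\cdot)|)$ is $1$-Lipschitz. Hence $b''(\zeta+\theta e)\le w^2/(1-\theta/2)^2$ for $\theta\in[0,1]$. Since $1-\theta\le(1-\theta/2)^2$, the Taylor remainder $e^2\int_0^1(1-\theta)\,b''(\zeta+\theta e)\,d\theta$ is at most $w^2e^2$. □

### 4.2 The Algorithm

**Algorithm 4.1** For $k=0,1,\dots$, write $x=x^k$ and perform the following steps.

1. Choose a minimizer $s=s^k$ of $P(x,\cdot)$ over $D$. Set $\zeta:=(F(x)-s)/\tau$, $y_j:=y(\zeta_j)$ and
$$\bar\lambda:=\frac\mu\tau\,y,\qquad W:=\operatorname{diag}(1+|y_j|),\qquad \Lambda:=\frac\mu\tau(1+\|y\|),\qquad \ell:=\max\Big\{\frac{\epsilon^2}\mu,\ L_f+L_F\Lambda\Big\}.$$
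2. Compute the minimizer $d$ of $Q(d)+\mu|d|_x^2$, where
$$Q(d):=f_0(x+d)-f_0(x)+\big(\nabla f_1(x)+F'(x)^T\bar\lambda\big)^Td,$$
$$|d|_x^2:=\frac{\|WF'(x)d\|^2}{\tau^2}+\frac\ell\mu\|d\|^2 .$$
3. If $|d|_x\le1/4$, return $x^+:=x+d$, $s$ and $\lambda:=\bar\lambda+2\mu\tau^{-2}W^2F'(x)d$. Otherwise set $x^{k+1}:=x+d/(4|d|_x)$.

For $D=D_0$, Step 1 is the Euclidean projection. It sets $s_g=\min\{g,0\}$ and maps a pair to $(\max\{G_i,0\},0)$ if $G_i\ge H_i$, and to $(0,\max\{H_i,0\})$ otherwise. For $D=D_t$, it compares two boxes per pair.

Step 2 is a positive definite linear system when $f_0$ is zero or quadratic. In general, it is an unconstrained strongly convex program.

### 4.3 Complexity

**Lemma 4.2** *With the notation of one iteration, let $d$ be any vector with $|d|_x\le1/4$. Then $\|F(x+d)-F(x)\|_\infty\le\tau/2$ and*

$$P(x+d,s)\le P(x,s)+Q(d)+\mu|d|_x^2 .$$

*Proof* Put $A:=\|WF'(x)d\|/\tau$ and $B^2:=\ell\|d\|^2/\mu$, so that $A^2+B^2=|d|_x^2\le1/16$. The remainder $R:=F(x+d)-F(x)-F'(x)d$ satisfies $\|R\|\le L_F\|d\|^2/2$. Since $\|W\|\le\Lambda\tau/\mu$ and $L_F\Lambda\le\ell$, we get $\|WR\|/\tau\le B^2/2$. Therefore $e:=(F(x+d)-F(x))/\tau$ satisfies

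$$\|We\|\le A+\frac{B^2}2\le\frac12,\qquad \|We\|^2\le A^2+B^2\Big(A+\frac{B^2}4\Big)\le A^2+\frac{B^2}2 .$$

The first inequality gives $\|e\|_\infty\le1/2$ and allows us to apply Lemma 4.1 to each component. Together with (A3), this yields

$$P(x+d,s)-P(x,s)\le Q(d)+\frac{L_f+L_F\|\bar\lambda\|}2\|d\|^2+\mu\|We\|^2 .$$

The middle term is at most $\mu B^2/2$, which proves the claim. □

**Lemma 4.3** *Under* (A1)–(A3), *Algorithm 4.1 stops after at most $1+16\Delta/\mu$ iterations. At the last iteration:*

1. *$\Lambda\le9\Delta/\delta$, $\ f(x^+)\le f(x^0)$ and $\|F(x^+)-s\|_\infty\le\delta$;*
2. *$\bar\lambda\in\hat N_D(s)$, and $\|\lambda-\hat\lambda\|\le\mu/(2\tau)\le\epsilon/2$ for a vector $\hat\lambda$ with $\hat\lambda_j=\theta_j\bar\lambda_j$ and $\theta_j\in[\frac12,\frac32]$;*
3. *$\|\nabla f(x^+)+F'(x^+)^T\lambda\|\le\sqrt{\ell\mu}$.*

*Proof* We proceed in four steps.

**I. Descent.** The optimality of $d$ gives $\nabla Q(d)^Td=-2\mu|d|_x^2$. As $Q$ is convex and $Q(0)=0$, it follows that $Q(\alpha d)\le-2\alpha\mu|d|_x^2$ for $\alpha\in[0,1]$. If $|d|_x>1/4$, we apply Lemma 4.2 to $\alpha d$ with $\alpha=1/(4|d|_x)$ and obtain

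$$P(x^{k+1},s)\le P(x,s)-\frac\mu2|d|_x+\frac\mu{16}\le P(x,s)-\frac\mu{16}.$$

If $|d|_x\le1/4$, the choice $\alpha=1$ gives $P(x^+,s)\le P(x,s)$. Step 1 does not increase $P$, and $P(x^0,s^0)=f(x^0)$ by (A1). Hence

$$f(x^k)\le P(x^k,s^k)\le f(x^0)-k\mu/16,\qquad f(x^+)\le f(x^0). \tag{6}$$

**II. Feasibility.** Suppose that $\operatorname{dist}_\infty(F(x^k),D)\le\delta$, which holds for $k=0$. By (A2) and (6), we have $k\le16\Delta/\mu$ and $\mu\sum_jb(\zeta_j)\le\Delta$. Lemma 4.1 then gives

$$\|y\|^2\le\frac{2\Delta}{\mu\kappa}=\frac1{\kappa^2},\qquad \|\zeta\|_\infty\le2 .$$

By Lemma 4.2, the next point $x'$, whether it is $x^{k+1}$ or $x^+$, satisfies $\|F(x')-s\|_\infty\le5\tau/2\le\delta$. Induction proves the iteration bound. Finally $\Lambda\le(\mu+2\Delta)/\tau\le9\Delta/\delta$, which completes item 1.

**III. Signs.** The point $s$ minimizes $P(x,\cdot)$ over $D$, and $\nabla_sP(x,s)=-\bar\lambda$. Thus $\bar\lambda\in\hat N_D(s)$. Let $a:=WF'(x)d/\tau$, so that $\|a\|\le1/4$. Then

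$$\lambda_j=\frac\mu\tau\big(y_j+2(1+|y_j|)a_j\big)=(1+2a_j\operatorname{sign}y_j)\,\bar\lambda_j+\frac{2\mu}\tau a_j .$$

This proves item 2. It also gives

$$\frac\Lambda2-\epsilon\le\|\lambda\|\le\frac{3\Lambda}2 . \tag{7}$$

**IV. Stationarity.** The optimality condition of Step 2 is

$$\nabla f_0(x^+)+\nabla f_1(x)+F'(x)^T\lambda+2\ell d=0 .$$

By (A3) and (7), the norm in item 3 is at most $(L_f+L_F\|\lambda\|+2\ell)\|d\|\le\frac72\ell\|d\|$. We conclude with $\|d\|\le\frac14\sqrt{\mu/\ell}$. □

We can now state the main upper bound.

**Theorem 4.1** *Let $D$ be a finite union of boxes and let* (A1)–(A3) *hold. Algorithm 4.1 stops after at most*

$$1+16\max\Big\{1,\ \frac{3\Delta}{\epsilon\delta},\ \frac{(L_f+L_FM)\Delta}{\epsilon^2}\Big\}$$

*iterations. Its output satisfies $f(x^+)\le f(x^0)$, and it is $(\epsilon,\delta)$-M-stationary in each of the following cases.*

*(a) $F$ is affine and $L_F=0$.*

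*(b) $M\ge9\Delta/\delta$.*

*(c) $M\ge2\epsilon+K(2\Gamma+3\epsilon)$, where the constants $K,\Gamma$ satisfy*

$$\|\nabla f(x)\|\le\Gamma,\qquad \|\xi\|\le K\big(\|F'(x)^T\xi\|+\operatorname{dist}(\xi,\hat N_D(s))\big)\quad\forall\xi\in\mathbb R^r, \tag{8}$$

*for all $x$ and $s\in D$ with $f(x)\le f(x^0)$ and $\|F(x)-s\|_\infty\le\delta$.*

*Proof* The iteration bound follows from Lemma 4.3 and (5). By (3), the vector $\hat\lambda$ of that lemma lies in $\hat N_D(s)$. It remains to show that $\ell\mu=\epsilon^2$ at the last iteration. By (5), this holds if $L_F=0$ or $\Lambda\le M$, which settles (a) and (b).

In case (c), suppose that $\Lambda>M$. Then $\ell\mu\le\epsilon^2\Lambda/M$, so $\sqrt{\ell\mu}\le\epsilon\Lambda/M$. Applying (8) to $\lambda$ at $(x^+,s)$ and using (7), we obtain

$$\frac\Lambda2-\epsilon\le K\Big(\Gamma+\frac{\epsilon\Lambda}M+\frac\epsilon2\Big).$$

Multiplying by $2M/\Lambda<2$ gives $M<2\epsilon+K(2\Gamma+3\epsilon)$, a contradiction. □

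**Corollary 4.1** *Consider* (1) *under* (A1) *and* (A3), *and let* (A2) *hold for some $\delta=\delta_0>0$. For all $0<t\le\bar t$ and all small $\epsilon$, a strong $\epsilon$-stationary point of* (4) *is computed in $O(\epsilon^{-3})$ iterations. The bound is $O(\epsilon^{-2})$ if $F$ is affine. It is also $O(\epsilon^{-2})$ if the set*

$$X:=\{x:\ f(x)\le f(x^0),\ \operatorname{dist}_\infty(F(x),D_0)\le\delta_0\}$$

*is bounded and MPCC-MFCQ holds at its feasible points. The constants do not depend on $t$ or $\bar t$.*

*Proof* We apply Theorem 4.1 with $D=D_0$ and $\delta=\epsilon$, followed by Proposition 3.1. Cases (b) and (a) give the first two claims.

For the last claim, $\nabla f$ is bounded on the compact set $X$. We show that (8) holds with a fixed $K$ for all small $\delta$. Otherwise there are $x^k\in X$, $s^k\in D_0$ and unit vectors $\xi^k$ such that $F(x^k)-s^k$, $F'(x^k)^T\xi^k$ and $\operatorname{dist}(\xi^k,\hat N_{D_0}(s^k))$ all tend to zero. A cluster point of $(x^k,\xi^k)$ then contradicts MPCC-MFCQ. Thus case (c) applies with a fixed $M$. □

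**Remark 4.1** In the MPCC-MFCQ case, the slack variables on $g$ can be removed. Use $\hat\lambda^g\ge0$ as the multiplier of $g$. Then $g_i(x^+)\le\epsilon$ and $|\hat\lambda^g_ig_i(x^+)|\le3M\epsilon/2$, and the gradient residual grows by at most $\|g'(x^+)\|\epsilon/2$. We obtain a strong $O(\epsilon)$-stationary point of problem (10) of [1] itself.

### 4.4 Unions of Polyhedra

Property (3) fails for general polyhedra, but additional slack variables take its place.

**Theorem 4.2** *Let $D$ be a product of any number of sets taken from a fixed finite list, each of them a finite union of polyhedra. Under* (A1)–(A3), *an $(\epsilon,\delta)$-M-stationary point is computed in*

$$O\Big(1+\frac\Delta{\epsilon\delta}+\frac{L_f\Delta}{\epsilon^2}+\frac{L_F\Delta^2}{\delta\epsilon^2}\Big)$$

*iterations of Algorithm 4.1 applied to a lifted problem. The constant depends only on the list.*

*Proof* The polyhedra of one factor have finitely many tangent cones. Collect generators of all these cones, together with the unit vectors, as the columns of a matrix. Let $B$ be the block diagonal matrix formed from these matrices, with columns $B_j$. For $s\in D$, let $J(s)$ be the set of indices $j$ such that $s+\theta B_j\in D$ for all small $\theta>0$. Then

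$$\hat N_D(s)=\{\xi:\ B_j^T\xi\le0\ \ \forall j\in J(s)\}.$$

Hoffman's bound [22] states that the distance to a polyhedron is at most a constant times the violation of its inequalities. Applied in each factor, it gives $c_1\ge1$, depending only on the list, such that

$$\operatorname{dist}(\xi,\hat N_D(s))\le c_1\big\|(\max\{B_j^T\xi,0\})_{j\in J(s)}\big\| .$$

Let $\epsilon':=\epsilon/(2c_1)$ and $\delta':=\delta/(1+\|B\|_\infty)$. Consider the problem in the variables $(x,z)$ with the constraints

$$F(x)-Bz=0,\qquad z\in D':=\{z:Bz\in D\}.$$

It satisfies (A1) because $B$ is surjective, (A2) with $\delta'$, and (A3). Step 1 splits into convex programs of bounded dimension.

Run the algorithm with $\epsilon'$, $\delta'$ and $M=9\Delta/\delta'$. Lemma 4.3 provides a point $(x,z)$, a slack $z'\in D'$ and multipliers $(\lambda,\nu)$ such that, with $s:=Bz'$,

$$\|F(x)-s\|_\infty\le\delta,\quad \|\nabla f(x)+F'(x)^T\lambda\|\le\epsilon',\quad \|\nu-B^T\lambda\|\le\epsilon',\quad \|\nu-\hat\nu\|\le\epsilon'.$$

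Here $\hat\nu$ has the same signs as some $\bar\nu\in\hat N_{D'}(z')$. For $j\in J(s)$, the $j$-th unit vector is a feasible direction of $D'$ at $z'$. Thus $\bar\nu_j\le0$, and so $\hat\nu_j\le0$. It follows that $\operatorname{dist}(\lambda,\hat N_D(s))\le2c_1\epsilon'=\epsilon$. □

## 5 A Matching Lower Bound

### 5.1 The Convex Minimization Oracle

We now consider the problem

$$\min_{x=(u,v)\in\mathbb R^{2q}} f(u,v)\ \text{ s.t. }\ 0\le u\perp v\ge0, \tag{9}$$

where $f$ is strongly convex and unknown. In one *call*, an algorithm submits a proper closed convex function $\psi:\mathbb R^{2q}\to\mathbb R\cup\{+\infty\}$. It receives the minimizer of $f+\psi$ and the germ of $f$ at that point. Computation between calls is free.

One call can evaluate $f$ and its derivatives at a point, or minimize $f$ exactly over any branch or convex relaxation. It can also perform Step 2 of Algorithm 4.1 with $f_0=f$. By Theorem 4.1, $O(1+\Delta/(\epsilon\delta))$ calls give an $(\epsilon,\delta)$-M-stationary point.

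We prove the lower bound for a weaker target.

**Definition 5.1** A point $x$ is *$(\epsilon,\delta)$-C-stationary* for (9) if, for each $i$, there are $s=(s_G,s_H)\in C$ and $\eta=(\eta^G,\eta^H)$ with

$$\|(u_i,v_i)-s\|_\infty\le\delta,\qquad \|(\partial_{u_i}f(x),\partial_{v_i}f(x))-\eta\|_\infty\le\epsilon,$$

$$s_G\eta^G=s_H\eta^H=0,\qquad \eta^G\eta^H\ge0 .$$

Every $(\epsilon,\delta)$-M-stationary point of (9) is $(2\epsilon,\delta)$-C-stationary.

### 5.2 A Family of Strongly Convex Problems

Fix $\sigma\in\{-1,1\}^q$. Throughout, terms with a coordinate index above $q$ are omitted. For $j=0,\dots,q$, let

$$p_j:=(16\sigma_1,\dots,16\sigma_j,\ 4\sigma_{j+1},\ 0,\dots,0)\in\mathbb R^q .$$

For $k=0,\dots,q$, define

$$\pi_k(a):=\max_{0\le j\le k}\ (a^Tp_j-4j),\qquad \varphi_k(z):=\max_{\|a\|_\infty\le2}\Big\{a^Tz-\frac12\|a\|^2-\pi_k(a)\Big\},$$

$$f^k(u,v):=\varphi_k(v-u)+\sum_{i=1}^q\Big(\frac{u_i^2+v_i^2}{200}-u_i-v_i\Big).$$

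The hard instance is $f_\sigma:=f^q$. Its truncation $f^k$ depends only on $\sigma_1,\dots,\sigma_{k+1}$.

The function $\varphi_k$ is the conjugate of a $1$-strongly convex function. It is therefore convex, and its gradient is $1$-Lipschitz and equals the maximizer $a$. Hence $f_\sigma$ is $\frac1{100}$-strongly convex and has a $\frac{201}{100}$-Lipschitz gradient. From $0\le\varphi_q(z)\le2\|z-p_0\|_1$ we also get

$$\inf f_\sigma\ge-100q,\qquad f_\sigma(x)\le9q\ \text{ if }\ \|x\|_\infty\le\tfrac1{20}. \tag{10}$$

For $x=(u,v)$, put $z=v-u$ and $a=\nabla\varphi_q(z)$. Let $J(x)$ be the set of indices $j$ that attain the maximum in $\pi_q(a)$. We call $\max J(x)$ the *level* of $x$. The optimality condition for $a$ says that

$$a\ \text{ is the projection of }\ z-\bar p\ \text{ on }[-2,2]^q,\ \text{ for some }\ \bar p\in\operatorname{conv}\{p_j:j\in J(x)\}. \tag{11}$$

**Lemma 5.1** *Every $(\frac1{20},\frac1{20})$-C-stationary point of* (9) *with $f=f_\sigma$ has level $q$.*

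*Proof* We have $\partial_{u_i}f=-a_i+u_i/100-1$ and $\partial_{v_i}f=a_i+v_i/100-1$. For each $i$, Definition 5.1 leaves three cases.

- **$s_H>0$.** Then $|u_i|\le0.05$, $v_i\ge-0.05$ and $|\partial_{v_i}f|\le0.05$. So $z_i\ge-0.1$ and $a_i\le1.1$. If $v_i>20$, then $z_i-\bar p_i>2$, and (11) gives $a_i=2$, which is impossible. Thus $v_i\le20$ and $a_i\in[0.75,\,1.1]$.
- **$s_G>0$.** Symmetrically, $z_i\le0.1$ and $a_i\in[-1.1,\,-0.75]$.
- **$s=0$.** Then $|z_i|\le0.1$ and $\eta^G+\eta^H<0$. Since $\eta^G\eta^H\ge0$, both multipliers are non-positive. Both partial derivatives are then at most $0.05$, so $|a_i|\le1.1$.

In all cases $|a_i|\le1.1<2$, so (11) gives $z=a+\bar p$.

Let $j:=\min J(x)$, and suppose that $j<q$. Then $\sigma_{j+1}\bar p_{j+1}\ge4$, hence $\sigma_{j+1}z_{j+1}\ge2.9$. The three cases now force $\sigma_{j+1}a_{j+1}\ge0.75$. Therefore

$$a^T(p_{j+1}-p_j)-4=12\sigma_{j+1}a_{j+1}+4\sigma_{j+2}a_{j+2}-4\ge9-4.4-4>0 .$$

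This contradicts $j\in J(x)$. □

The next lemma shows that a call can raise the level substantially only if a vector computed from the known signs is correlated with the unknown ones.

**Lemma 5.2** *Fix $\psi$, and let $x$ minimize $f_\sigma+\psi$. For each $k$, let $x^k$ minimize $f^k+\psi$, and put $z^k:=v^k-u^k$ and $a^k:=\nabla\varphi_k(z^k)$.*

1. *If the level of $x$ is at most $k$, then $f^k=f_\sigma$ near $x$, and $x^k=x$.*
2. *If the level of $x$ is $k+n$ with $n\ge1$, then*

$$32+\max_{k+1\le j\le k+n}\ \sum_{i=k+2}^{j}16\,\sigma_ia^k_i\ \ge\ \frac n{20}. \tag{12}$$

*Proof* **1.** Let $z'$ be close to $z$, and let $a':=\nabla\varphi_q(z')$. By continuity, no index above $k$ is active at $a'$, so $\pi_k=\pi_q$ near $a'$. Thus $a'$ is a local, and hence global, maximizer of the concave problem defining $\varphi_k(z')$. This gives $\varphi_k(z')=\varphi_q(z')$, and $x^k=x$ follows by convexity.

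**2.** Let $l:=k+n$. By item 1, $x^l=x$ and $a^l=\nabla\varphi_q(z)$. The function $\chi:=f^k+\psi-\varphi_k(v-u)$ is convex and does not depend on $k$. Optimality gives $(a^k,-a^k)\in\partial\chi(x^k)$, and likewise for $l$. By monotonicity of $\partial\chi$,

$$(a^k-a^l)^T(z^k-z^l)\le0 .$$

The vectors $a^k$ and $a^l$ maximize $1$-strongly concave functions over the same box. Testing each one against the other and adding the two inequalities yields

$$\|a^k-a^l\|^2\le(a^k-a^l)^T(z^k-z^l)+[\pi_l-\pi_k](a^k)-[\pi_l-\pi_k](a^l)\le[\pi_l-\pi_k](a^k).$$

The last quantity is at most $S:=\max_{k\le j\le l}(a^k)^T(p_j-p_k)$.

The index $l$ is active at $a^l$, and $\|p_l-p_k\|^2\le256n$. Hence

$$4n\le(a^l)^T(p_l-p_k)\le S+16\sqrt{nS}.$$

Since $\frac1{20}+\frac{16}{\sqrt{20}}<4$, we obtain $S\ge n/20$. Finally, for $j\ge k+1$,

$$(a^k)^T(p_j-p_k)=12\sigma_{k+1}a^k_{k+1}+\sum_{i=k+2}^j16\sigma_ia_i^k+4\sigma_{j+1}a^k_{j+1}.$$

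The first and last terms add up to at most $32$, which proves (12). □

### 5.3 The Lower Bound

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let $\epsilon,\delta,\Delta>0$ satisfy $N:=\Delta/(\epsilon\delta)\ge1/c$. Then there is a finite family of problems* (9), *with a common number $q\le N$ of pairs, such that:*

1. *each $f$ is $\frac{\epsilon}{100\delta}$-strongly convex and has a $\frac{201\epsilon}{100\delta}$-Lipschitz gradient;*
2. *$f(x)\le\inf_{\mathbb R^{2q}}f+\Delta$ whenever $\|x\|_\infty\le\delta$;*
3. *for every randomized algorithm making at most $cN$ calls, there is a member of the family on which it returns an $(\epsilon,\delta)$-C-stationary point with probability at most $e^{-cN}$.*

*Proof* Take $q:=\lfloor N/44000\rfloor$ and the functions $x\mapsto400\,\epsilon\delta\,f_\sigma(x/(20\delta))$. Items 1 and 2 follow from Section 5.2 and (10). By scaling, it suffices to prove item 3 for $f_\sigma$ with both tolerances equal to $1/20$.

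Draw $\sigma$ uniformly. After conditioning on its random choices, we may assume that the algorithm is deterministic. We count its output as a last call, with $\psi$ the indicator function of that point. Let $T$ be the total number of calls, which we may take to be fixed.

Set $k_0:=0$, and let $k_l$ be the largest level among the first $l$ answers. By Lemma 5.1, success implies $k_T=q$.

**I. Fixing the levels.** Fix integers $0=k_0\le k_1\le\dots\le k_T=q$, and put $n_l:=k_l-k_{l-1}$. Consider the simulated run in which call $l$ is answered with $f^{k_l}$ in place of $f_\sigma$. If the algorithm is undefined on some history, we extend it arbitrarily. By item 1 of Lemma 5.2, the true and simulated runs coincide whenever the true run produces this sequence of levels.

In the simulated run, the $l$-th function $\psi$ depends only on $\sigma_1,\dots,\sigma_{k_{l-1}+1}$. So does the vector $a^{k_{l-1}}$ associated with it in Lemma 5.2. Let $E_l$ be the event (12) for this vector, with $k=k_{l-1}$ and $n=n_l$. If $n_l=0$, let $E_l$ be the sure event. Then $E_l$ depends only on $\sigma_1,\dots,\sigma_{k_l+1}$. If the true run produces our sequence, all the events $E_l$ occur.

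**II. One call.** Given $\sigma_1,\dots,\sigma_{k_{l-1}+1}$, the summands in (12) are independent, symmetric and bounded by $32$. Apply Doob's maximal inequality to the exponential of $\theta$ times their partial sums, with $\theta:=1/20480$. The conditional probability of $E_l$ is at most

$$\exp\Big(-\theta\Big(\frac{n_l}{20}-32\Big)+512\,\theta^2n_l\Big)\le2e^{-\omega n_l},\qquad \omega:=\frac\theta{40}.$$

Successive conditioning shows that the true run produces the fixed sequence with probability at most $2^Te^{-\omega q}$.

**III. All sequences.** For $T\le q$, there are at most $\binom{q+T}{T}\le(2eq/T)^T$ sequences. Choose an absolute constant $\gamma\in\,]0,1[$ with $\gamma\log(4e/\gamma)\le\omega/2$. If $T\le\gamma q$, the probability of success is at most

$$(4eq/T)^Te^{-\omega q}\le e^{-\omega q/2}.$$

This bound holds on average over $\sigma$, and therefore for some $\sigma$. For $c$ small enough, the condition $N\ge1/c$ implies both $cN+1\le\gamma q$ and $cN\le\omega q/2$. This proves item 3. □

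For $\delta=\epsilon$, these objectives have a $2.01$-Lipschitz gradient. The order $\epsilon^{-2}$ in case (a) of Theorem 4.1 therefore cannot be improved in a dimension-free bound, even for well-conditioned strongly convex objectives.

We finally return to the two kinds of points in Definition 3.1.

**Corollary 5.1** *Fix $0<t\le\bar t\le1$ and let $\epsilon\le\bar t$. Consider problems with $f$ strongly convex, $F$ affine, a given $x^0$ with $F(x^0)\in D_t$, and $f(x^0)-\inf f\le\Delta$. An ordinary $\epsilon$-stationary point of* (4) *is obtained from one convex program, and a strong one from $O(1+\Delta/(\epsilon\bar t))$ convex programs. If $\Delta/\epsilon$ exceeds an absolute constant, any randomized algorithm that finds a strong one with probability at least $1/2$ needs $\Omega(\Delta/\epsilon)$ calls on some problem* (9) *of this class.*

*Proof* The first claim is Proposition 3.2. The second follows from Theorem 4.1, with $D=D_t$, $\delta=\bar t$ and $f_0=f$, and from Proposition 3.1.

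For the third, let $(x,s)$ be a strong $\epsilon$-stationary point for (9). Fix a pair, drop its index, and set

$$\eta^G:=\nu^G-\nu^\Phi(s_H-t),\qquad \eta^H:=\nu^H-\nu^\Phi(s_G-t).$$

By Definition 3.1, $\|(\partial_uf,\partial_vf)-\eta\|_\infty\le2\epsilon$ and $\|(u,v)-s\|_\infty\le4\bar t$. By symmetry, we may assume that $s_G\ge t\ge s_H$. Then $|s_H|\le2\bar t$ and $0\le\nu^G\le\epsilon/\bar t$. There are two cases.

- If $\nu^\Phi(s_H-t)=0$, then $\eta^G=\nu^G$. In Definition 5.1, we use the point $(s_G,0)$ and the multiplier $(0,\eta^H)$.
- Otherwise $\nu^\Phi\Phi=0$ forces $s_G=t$, and then $\eta\ge0$. We use the point $(0,0)$ and the multiplier $\eta$.

Thus $x$ is $(3\epsilon/\bar t,\,6\bar t)$-C-stationary. We apply Theorem 5.1 with these tolerances, for which $N=\Delta/(18\epsilon)$, and with every pair of $x^0$ equal to $(t,0)$. □

## 6 Conclusions

We gave an algorithm that computes the strong epsilon-stationary points of [1] from a feasible point, using only projections and linear systems when the data have Lipschitz derivatives. For convex objectives and affine constraints, we showed that the dimension-free cost of approximate M-stationarity is $\Theta(\Delta/(\epsilon\delta))$ convex programs. Settling for C-stationarity does not lower this order.

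Some questions are left open here. We have not determined the optimal order when feasibility is measured in the Euclidean norm, or when matrix-vector products are counted. The two bounds of Corollary 5.1 differ by a factor $1/\bar t$. Finally, our constants were not optimized, and a practical implementation would have to estimate $\Delta$, $M$ and the Lipschitz constants adaptively.
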